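# A subquadratic approximation guarantee for minimum fill-in in general graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum fill-in problem asks for the least number $k$ of edges whose addition makes a given graph $G$ chordal. On complements of bipartite graphs it is a precedence-constrained scheduling problem, and a half-integral relaxation leads to a 2-approximation. On general graphs the best known polynomial-time algorithm adds up to $8k^2$ edges. We give a deterministic polynomial-time algorithm that adds
$$O\big(k\cdot\min\{\sqrt k,\ \mathrm{tw}(G)\}\cdot\log^5(k+1)\big)$$
edges to an arbitrary graph, where $\mathrm{tw}(G)$ is the treewidth. In particular, its approximation ratio on $n$ vertices is $O(n^{2/3}\log^{10/3}n)$. The algorithm rounds a linear program for separators that are nearly cliques. The analysis distributes an optimal solution among the resulting subproblems.

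*Keywords:* Minimum fill-in; Chordal graphs; Approximation algorithms; Linear programming

## 1. Introduction

We study the following ordering problem. A graph $G=(V,E)$ with $n$ vertices and $m$ edges is given. A *hole* is an induced cycle of length at least four, and a graph without holes is *chordal*. A *triangulation* of $G$ is a chordal supergraph on $V$, and its new edges are the *fill edges*. The objective is to minimize the number of fill edges, and we denote the optimum by $k$. Equivalently, one orders the pivots of a sparse symmetric Gaussian elimination so as to create as few new nonzeros as possible [14]. The problem is NP-hard [16], and it has no polynomial-time approximation scheme unless P = NP [5].

Natanzon et al. [13] showed in 1998 how to find a triangulation with at most $8k^2$ fill edges. To our knowledge, this has remained the best guarantee for general graphs; see also the account of Cao and Sandeep [5]. As a function of $n$ it gives a ratio of $O(n)$. For maximum degree $d$, Natanzon et al. also obtained a ratio of $d^{2.5}$ times a polylogarithmic factor. Earlier, Agrawal et al. [1] had approximated the *total* number of edges, $m+k$, within $O(m^{1/4}\log^{3.5}n)$. A guarantee of that kind gives no comparable ratio for $k$ when the fixed cost $m$ dominates.

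The same distinction between fixed and variable cost appears in the scheduling relaxation of Chudak and Hochbaum [6], which is our starting point. Together with [2,7], it yields a 2-approximation of $k$ when $V$ is the union of two cliques. Constraints on two variables also suffice for completion to an interval graph, as the recent reduction of Sheng et al. [15] to odd cycle transversal shows. We know of no such formulation for minimum fill-in in general.

In this paper we reduce the general guarantee from $8k^2$ to $O(k^{3/2}\log^5(k+1))$, with a better bound when the treewidth is below $\sqrt k$ (Theorem 3.3). The improvement is asymptotic, and we have not optimized the constants.

The difficulty with divide and conquer is that completing a separator to a clique can greatly increase the optimum of the remaining problem. We control this increase by proving two facts.

* The edges added by the algorithm and absent from a fixed optimal solution can be covered, in each subproblem, by $O(\sqrt k\log^3 n)$ vertices.
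* The optimal fill edges can be distributed among the subproblems. The optimum of a subproblem is bounded in terms of its own share and the size of the cover, and does not depend on its number of vertices or edges.

Several ingredients are known. Splitting along the minimal separators in a neighborhood is the basic step of Berry et al. [3]. Confining the fill to a small set that meets the holes, and the reduction in Lemma 3.2, go back to Kaplan et al. [11] and to [13]. A threshold of $\sqrt k$ fill edges per vertex is used in the exact algorithm of Fomin and Villanger [9]. Our linear program has spreading constraints in the manner of Even et al. [8], and it is rounded by region growing [10,12]. We prove the versions that we need.

## 2. Linear programming relaxation for minimum fill-in

For a vertex set $C$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$, and let $N[C]=C\cup N(C)$. A vertex is *universal* if it is adjacent to all others. A *hole edge* is an edge of some hole.

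We use the following standard facts [4]. Chordality is preserved by taking induced subgraphs, by making a vertex universal, and by gluing two graphs along a clique. A chordal graph has a vertex whose neighborhood is a clique. It also has a *clique tree*: a tree on its maximal cliques in which the cliques containing any given vertex $v$ form a subtree $T_v$. We also use:

**(C)** If $H$ is chordal and $C$ is a connected set disjoint from $N_H[q]$, then $N_H(q)\cap N_H(C)$ is a clique.

Indeed, a shortest path through $C$ between two nonadjacent members would form a hole with $q$.

### 2.1. The scheduling relaxation of Chudak and Hochbaum

Suppose that $V$ is the disjoint union of cliques $A$ and $B$. Regard each $a\in A$ as a job with processing time 1 and weight 0, and each $b\in B$ as a job with processing time 0 and weight 1. Let $a\prec b$ when $ab\in E$.

The weighted sum of completion times counts the pairs $(a,b)$ in which $a$ is scheduled first. A supergraph of $G$ is chordal exactly when the neighborhoods in $A$ of the vertices of $B$ are nested [16]. Hence $k$ is the optimal scheduling cost minus the fixed cost of the precedence relations.

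Let $\delta_{ij}$ indicate that $i$ is scheduled before $j$. The relaxation of [6] requires $\delta_{ij}+\delta_{ji}=1$, and $\delta_{hi}\le\delta_{hj}$ when $i\prec j$. For a hole $a,a',b,b'$ these constraints imply
$$\delta_{ab}+\delta_{a'b'}\ \ge\ \delta_{aa'}+\delta_{a'a}=1,$$
so one of the two chords must be added. By the results of Correa and Schulz [7] and Ambühl and Mastrolilli [2], minimizing the variable cost is a vertex cover problem, and rounding a half-integral solution loses at most a factor of 2.

A general graph has long holes, and its clique tree may branch. We will therefore use a relaxation to find one separator at a time.

### 2.2. Splitting along minimal separators

For $P\subseteq V$, the *torso* $G_P$ is the graph on $P$ in which $u$ and $v$ are adjacent if $G$ has a $u$–$v$ path with no internal vertex in $P$. Thus $G_P$ arises from $G[P]$ by completing $N(D)$ to a clique for each component $D$ of $G-P$. If $P'\subseteq P$, then $G_{P'}$ is also the torso of $P'$ in $G_P$. When we work in a torso, neighborhoods refer to that torso unless a subscript says otherwise.

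Let $C_0$ be a nonempty connected set in $G_P$ with $N[C_0]\ne P$. Choose a component $C$ of $G_P-N[C_0]$, and put $S=N(C)\subseteq N(C_0)$. A *split of $P$ at $C_0$* replaces $P$ by the two *parts*
$$P_1=C\cup S,\qquad P_2=P\setminus C.$$
Every vertex of $S$ has a neighbor in $C$ and one in $C_0$. Hence $G_{P_i}$ is $G_P[P_i]$ with $S$ completed to a clique. It follows that any triangulations of $G_{P_1}$ and $G_{P_2}$ glue to a triangulation of $G_P$.

The nonedges of the two new torsos are disjoint sets of nonedges of $G_P$, and the nonedges between $C$ and $C_0$ belong to neither. Thus any sequence of splits starting from $V$ has length less than $n^2$.

**Lemma 2.1.** *Let $U\subseteq P$, and suppose that no hole edge of $G_P$ has both ends in $U$. Split $P$ and the resulting parts at single vertices of $U$ for as long as possible. Then no edge incident to $U$ is ever added, and every vertex of $U$ is universal in each final torso that contains it.*

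**Proof.** The second assertion is the stopping condition. Suppose that the first one fails, and consider the first offending split, of a part $P'$ at $q\in U$. Then $S=N(C)\subseteq N(q)$ contains nonadjacent vertices $q'\in U$ and $v$. A shortest $q'$–$v$ path through $C$ forms a hole of $G_{P'}$ with $q$. Its edge $qq'$ belongs to $G_P$, by the choice of the split.

Replace each edge of this hole that is absent from $G_P$ by a shortest path through a component of $G_P-P'$. The neighborhood of such a component is a clique of $G_{P'}$, so it meets the hole only in the ends of the replaced edge. In particular, different edges use different components. We obtain a hole of $G_P$ containing $qq'$, a contradiction. □

Completing each final torso therefore triangulates $G_P$ with all fill edges inside $P\setminus U$.

### 2.3. Localizing an optimal solution

Fix an optimal triangulation $H$ of $G$, with fill set $F$ of size $k\ge1$. It is used only in the analysis.

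The *shadow* $\sigma_P(y)$ of $y\in V$ is $\{y\}$ if $y\in P$, and is $N_G(D)$ if $y$ lies in the component $D$ of $G-P$. It is a clique of $G_P$. Call an ordered pair $(q,y)$ *active in $P$* if
$$qy\in F,\qquad q\in P,\qquad \sigma_P(y)\not\subseteq N_{G_P}[q].$$
Note that $y$ need not belong to $P$. Let $\ell(P)$ be the number of active pairs, and let $Z(P)$ be the set of their first entries. Then $\ell(V)=2k$ and $|Z(P)|\le\ell(P)$.

**Lemma 2.2.** *When $P$ is split, a pair active in one of the parts is active in $P$ and is not active in the other part. In particular, $\ell(P_1)+\ell(P_2)\le\ell(P)$.*

**Proof.** Consider a pair $(q,y)$. The clique $\sigma_P(y)$ lies in one of the parts, say $P_i$. Let $P_j$ be the other part. We have $\sigma_{P_i}(y)=\sigma_P(y)$ and $G_P[P_i]\subseteq G_{P_i}$. Thus, if the pair is active in $P_i$, it is active in $P$.

Now suppose that it is active in $P_j$. A path of $G$ that starts at $y$ first meets $P_j$ in $S$, so $\sigma_{P_j}(y)\subseteq S$. Since $S$ is a clique of $G_{P_j}$, we have $q\in P_j\setminus S$. Hence the pair is not active in $P_i$, and $q$ has the same neighbors in $G_P$ as in $G_{P_j}$.

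If $\sigma_P(y)\subseteq S$, then $\sigma_P(y)=\sigma_{P_j}(y)$. Otherwise $\sigma_P(y)$ contains a vertex of $P_i\setminus S$, which is not adjacent to $q$. In both cases the pair is active in $P$. □

We say that $W\subseteq V$ *covers* $P$ if every edge of $G_P$ that is not in $H$ has an end in $W$.

**Lemma 2.3.** *Suppose that $W$ covers $P$. Then:*

(i) *every hole edge of $G_P$ has an end in $Z(P)\cup W$;*

(ii) *$G_P$ has a triangulation $H'$ whose fill edges have both ends in $Z(P)\cup W$, and in which every edge not in $H$ has an end in $W$.*

**Proof.** Put $U=P\setminus(Z(P)\cup W)$. Let $P'$ be $P$ or a part obtained from it by splits. Take $q\in U\cap P'$ and a nonempty connected set $C$ of $G_{P'}-N[q]$. Define
$$\widehat C=\{y\in V:\ \sigma_{P'}(y)\cap C\ne\emptyset\}.$$
This set consists of $C$ and the components of $G-P'$ adjacent to $C$. It is connected in $G$, and each vertex of $N_{G_{P'}}(C)$ has a $G$-neighbor in it. We claim that
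$$\widehat C\cap N_H[q]=\emptyset. \tag{1}$$
Indeed, for $y\in\widehat C$ the shadow $\sigma_{P'}(y)$ is not contained in $N_{G_{P'}}[q]$. This excludes $y\in N_G[q]$. If $qy\in F$, then $(q,y)$ is active in $P'$, and hence in $P$ by Lemma 2.2. This contradicts $q\notin Z(P)$.

To prove (i), let $q,q',v_1,\dots,v_r$ be a hole of $G_P$ with $q,q'\in U$. Since $W$ covers $P$, the edge $qq'$ is in $H$. Apply (1) to $q$ with $C=\{v_1,\dots,v_{r-1}\}$, and to $q'$ with $C'=\{v_2,\dots,v_r\}$. The set $\widehat C\cup\widehat{C'}$ is connected and contains neighbors of both $q$ and $q'$. It contains neither of these two vertices, and none of their common $H$-neighbors. A shortest $q$–$q'$ path of $H$ through this set therefore forms a hole with the edge $qq'$, which is impossible.

To prove (ii), perform the splits of Lemma 2.1, as (i) permits. We check by induction that $W$ covers every part. In a split at $q\in U$, each vertex of $S\setminus W$ is adjacent to $q$ in $H$ and has a neighbor in $\widehat C$. By (1) and (C), the set $S\setminus W$ is a clique of $H$, so $W$ covers both new parts.

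On each final part $P'$, take $H[P']$ and make the vertices of $W\cap P'$ universal. This triangulates $G_{P'}$. It adds no edge at $U$, whose vertices are already universal. Gluing these triangulations gives $H'$. □

### 2.4. The new relaxation

Order the vertices as $v_1,\dots,v_n$ by repeatedly deleting a vertex whose neighborhood in the remaining graph contains the fewest nonedges. No edges are added in this process. Let $K_i$ be the closed neighborhood of $v_i$ at the time of its deletion.

**Lemma 2.4.** *The sets $K_i$ have the following properties.*

(i) *Each $K_i$ contains at most $k$ nonedges of $G$.*

(ii) *In any chordal supergraph of $G[P]$, the set $K_i\cap P$ becomes a clique after at most $3\sqrt k$ vertices are deleted.*

(iii) *Every clique of $H$ has at most $3\sqrt k$ vertices outside some $K_i$.*

**Proof.** At each step, some remaining vertex has a remaining neighborhood that is a clique of $H$. This gives (i).

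For (ii), take a maximal collection of disjoint nonadjacent pairs of $K_i\cap P$ in the supergraph, and let $t$ be its size. Between any two of these pairs there is a further nonedge, since otherwise they form a hole. By (i), $t(t+1)/2\le k$. Deleting the $2t\le3\sqrt k$ vertices of the pairs leaves a clique.

For (iii), call a vertex *heavy* if it meets more than $\sqrt k$ edges of $F$. There are at most $2\sqrt k$ heavy vertices, so we may assume that the clique has a vertex that is not heavy. Let $v_i$ be the first one. A member of the clique outside $K_i$ is either heavy or joined to $v_i$ by an edge of $F$. □

The relaxation depends on an integer $s$ and a family $\mathcal K$ of vertex sets. We analyze two settings:

* **(A)** $s=\lceil3\sqrt k\,\rceil$ and $\mathcal K=\{K_1,\dots,K_n\}$;
* **(B)** $s=\mathrm{tw}(G)+1$ and $\mathcal K=\{\emptyset\}$.

In both settings, put
$$L=5\lceil\log_2n\rceil,\qquad \alpha=144\lceil\log_2(n+1)\rceil,\qquad \tau=(\alpha L+1)Ls.$$

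Let $P$ be a part, and let $\nu$ be the number of nonedges of $G_P$. For $X\subseteq P$, let $\nu(X)$ count those inside $X$. The algorithm supplies a set $R$ of vertices used in earlier separators, with $|R|\le(L-1)\alpha Ls$.

Given $K\in\mathcal K$ and $y\in P$, put $Q=K\cap N[y]$ and define
$$c_v=\begin{cases}0&\text{if }v\in Q,\\ \tau+|Q\setminus N(v)|&\text{if }v\in P\setminus Q.\end{cases}$$
We write $c(X)=\sum_{v\in X}c_v$. There is a length variable $x_v$ for each $v\in P$. Let $d_x(u,v)$ be the least length of a path of $G_P$ from $u$ to a vertex of $N[v]$, where all vertices of the path are counted. The relaxation is
$$\begin{aligned}
(\mathsf{SEP})\quad \text{Min}\quad&\sum_{v\in P}c_vx_v\\
\text{s.t.}\quad&\sum_{v\in P\setminus(K\cup R)}x_v\le Ls, &&(2)\\
&\sum_{vv'\text{ nonedge of }G_P}\big(1-d_x(u,v)-d_x(u,v')\big)^+\le\tfrac58\nu\quad\text{for all }u\in P, &&(3)\\
&x\ge0.
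\end{aligned}$$
With auxiliary variables for shortest-path potentials and positive parts, this is a linear program of polynomial size.

The vertices of $R$ do not appear in (2). This prevents the rounding loss in (2) from being multiplied from one level of the recursion to the next.

**Lemma 2.5.** *Given a feasible solution of $\mathsf{SEP}$ of value at most $\gamma$, where $\gamma\ge1$, one can find in polynomial time a set $X\subseteq P$ such that:*

(i) *$|X\setminus(K\cup R)|\le\alpha Ls$;*

(ii) *$\nu(N[C])\le\frac34\nu$ for every component $C$ of $G_P-X$;*

(iii) *$\nu(X)\le \nu(K\cap P)+\alpha\gamma$.*

**Proof.** Give $v$ the weight $g_v=c_v/\gamma$, increased by $1/(Ls)$ if $v\notin K\cup R$. Then $\sum_v g_vx_v\le2$. Put all vertices with $x_v\ge1/24$ into $X$ and delete them. Their total weight is at most 48.

While vertices remain, choose one of them, $u$. Let $\rho(v)$ be the least length of a $u$–$v$ path in the remaining graph. For $r\in[1/24,1/12]$, let $B_r=\{v:\rho(v)\le r\}$, which contains $u$, and let $\partial_r$ be its neighborhood in the remaining graph. Define
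$$\mathrm{vol}(r)=\frac2n+\sum_vg_v\min\{x_v,\ (r-\rho(v)+x_v)^+\}.$$
This function lies between $2/n$ and $2+2/n$, and its right derivative is at least $g(\partial_r)$. Integrating the derivative of $\ln\mathrm{vol}$ shows that, for some $r$,
$$g(\partial_r)\ \le\ 24\ln(n+1)\,\mathrm{vol}(r)\ \le\ 24\ln(n+1)\Big(\frac2n+\sum_{v\in B_r\cup\partial_r}g_vx_v\Big).$$
Among the at most $n$ distinct balls, choose one that minimizes the ratio of $g(\partial_r)$ to the last parenthesis. Add $\partial_r$ to $X$ and delete $B_r\cup\partial_r$.

The deleted sets are disjoint, so at the end $g(X)\le48+96\ln(n+1)\le\alpha$. This proves (i), and also $c(X)\le\alpha\gamma$.

Each component $C$ of $G_P-X$ lies in one ball. If $u$ is its center, then $d_x(u,v)\le1/12$ for all $v\in N[C]$. Constraint (3) gives $\frac56\nu(N[C])\le\frac58\nu$, which is (ii).

Finally, a nonedge of $X$ that is not inside $K$ has an end $v\in X\setminus K$. If its other end is in $Q$, it is counted by the term $|Q\setminus N(v)|$ of $c_v$. There are at most $|X\setminus K|\,|X\setminus Q|$ other such nonedges. Since $|X\setminus K|\le|R|+\alpha Ls\le\tau$, the terms $\tau$ in $c(X)$ account for them. Hence $\nu(X)\le\nu(K\cap P)+c(X)$. □

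**Lemma 2.6.** *Suppose that a set $W\supseteq R$ covers $P$, with $|W\setminus R|\le(L-1)s$. In setting (B), suppose also that every edge of $G_P$ not in $G$ has an end in $R$. If $\ell:=\ell(P)\ge\tau$ and $\nu\ge24\tau\ell$, then for some $K\in\mathcal K$ and $y\in P$ the program $\mathsf{SEP}$ has a feasible solution of value at most $11\tau\ell$.*

**Proof.** Note that $|W|\le\tau$. We first choose a triangulation $H'$ of $G_P$ in which every clique contains at most $3\tau\ell$ nonedges of $G_P$.

In setting (A), take $H'$ from Lemma 2.3. Each of its fill edges that avoids $W$ belongs to $F$ and gives an active pair. Thus $H'$ has at most $\ell+\tau(\ell+\tau)\le3\tau\ell$ fill edges. Moreover, each vertex meets at most $|Z(P)|+|W|\le2\ell$ of them.

In setting (B), take a triangulation of $G$ with clique number $s$, restrict it to $P$, and make $R\cap P$ universal. Its cliques have at most $s+|R|\le\tau$ vertices.

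Let $T$ be a clique tree of $H'$. Assign each nonedge $vv'$ of $G_P$ to a node of $T_v\cap T_{v'}$ or, if these subtrees are disjoint, to a node of the path joining them. Choose a node $B$ such that each component of $T-B$ receives at most $\nu/2$ nonedges. We show that the incidence vector $x$ of the clique $B$ is the required solution.

*Constraint (3).* If $u\in B$, all terms of (3) vanish. Otherwise let $C$ be the component of $G_P-B$ containing $u$. The left-hand side of (3) is then $\nu(N[C])$.

The subtrees of the vertices of $C$ lie in a single component $T'$ of $T-B$, and the subtree of every vertex of $N[C]$ meets $T'$. If such a vertex is outside $B$, its subtree is contained in $T'$. Consequently, each nonedge of $N[C]$ either lies inside $B$ or is assigned to $T'$. Hence
$$\nu(N[C])\le\nu/2+\nu(B)\le\nu/2+3\tau\ell\le\tfrac58\nu.$$

*Constraint (2) and the cost, setting (B).* Take $K=\emptyset$ and any $y$. Then $|B\setminus R|\le s$ and $c(B)\le\tau^2\le\tau\ell$.

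*Constraint (2) and the cost, setting (A).* The set $B\setminus W$ is a clique of $H$. By Lemma 2.4(iii), there is $K\in\mathcal K$ with $|B\setminus(W\cup K)|\le s$. Thus $|B\setminus(K\cup R)|\le Ls$, which is (2).

By Lemma 2.4(ii), $K\cap P$ contains a clique $K_0$ of $H'$ that omits at most $s$ of its vertices. We choose $y\in B$ with no $H'$-neighbor in $K_0\setminus B$, as follows. If $K_0\subseteq B$, any $y\in B$ will do. Otherwise, let $B'$ be the neighbor of $B$ in $T$ on the path to a node containing $K_0$, and take $y\in B\setminus B'$. The subtree $T_y$ avoids the component of $T-B$ containing $B'$, whereas the subtrees of the vertices of $K_0\setminus B$ lie in it.

With this choice, $|Q\setminus B|\le s$. A vertex of $B\setminus Q$ is either outside $K$ or joined to $y$ by a fill edge of $H'$. Therefore $|B\setminus Q|\le(\tau+s)+2\ell\le4\ell$, and
$$c(B)\le\tau|B\setminus Q|+\nu(B)+|B\setminus Q|\,|Q\setminus B|\le4\tau\ell+3\tau\ell+4s\ell\le11\tau\ell.\qquad\square$$

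## 3. A new approximation algorithm for minimum fill-in

Nonadjacent vertices $u,v$ are the two neighbors of $q$ on some hole exactly when $u,v\in N(C)$ for a component $C$ of the graph minus $N[q]$. Hence hole edges can be found in polynomial time.

Let $\mu(P)$ be the maximum size of a matching of hole edges in $G_P$. Call $P$ *large* if $\mu(P)>2\tau$, and *small* otherwise. The algorithm builds a tree of nodes $(P,R)$, with the root $(V,\emptyset)$ at depth 0. A large node is processed as follows.

1. Solve $\mathsf{SEP}$ for every $K\in\mathcal K$ and $y\in P$. If all these programs are infeasible, complete $G_P$ to a clique and stop processing this node. Otherwise round each optimal solution by Lemma 2.5, with $\gamma$ the maximum of its value and 1. Keep a pair $(K,X)$ that minimizes $\nu(X)$.

2. Starting with $P$, split each part $P'$ at a component of $G_{P'}-X$ for as long as possible. Complete every final part contained in $X$ to a clique. The other final parts become the children, each with the set $R\cup(X\setminus K)$.

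3. Process the large children recursively.

4. Process the small children one at a time, maintaining a matching $M$ that is initially empty. For a child $P'$, extend $M$ greedily by hole edges of $G_{P'}$ until its vertex set $V(M)$ meets all of them. Use Lemma 2.1 to triangulate $G_{P'}$ with all fill edges inside $V(M)$. If now $|M|>2\tau$, reset $M$ to the empty matching.

If the root is small, it is triangulated as in Step 4. The output is obtained by gluing along all the splits.

Every edge added in Step 2 lies inside $X$. A final part $P'\not\subseteq X$ equals $N[C_0]$ for a component $C_0$ of $G_{P'}-X$. It is therefore contained in $N_{G_P}[C]$ for a component $C$ of $G_P-X$. By Lemma 2.5(ii), each child has at most three quarters as many nonedges as its parent.

Since $(4/3)^L\ge n^2$, large nodes have depth at most $L-1$. There are fewer than $n^2$ splits in all. Thus, for any $s\le3n$ and either family $\mathcal K$, the algorithm returns a triangulation in polynomial time.

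**Lemma 3.1.** *In each of the settings (A) and (B), the algorithm adds $O(sk\log^5n)$ edges.*

**Proof.** *The covering sets.* We claim that each node $(P,R)$ of depth $i$ is covered by a set $W\supseteq R$ with
$$|R|\le i\alpha Ls,\qquad |W\setminus R|\le is, \tag{4}$$
and that siblings share the same $W$.

At the root take $W=\emptyset$. Suppose that a large node chooses $(K,X)$. There is a set $J$ of at most $s$ vertices such that $(K\cap P)\setminus J$ is a clique of $H$. In setting (A) this follows from Lemma 2.4(ii), and in setting (B) we take $J=\emptyset$. All new edges lie inside $X$, so $W\cup(X\setminus K)\cup J$ covers every child. Lemma 2.5(i) now gives (4). In setting (B), the set $R$ of a child contains all of $X$, so the extra hypothesis of Lemma 2.6 is maintained as well.

In particular, $|W|\le\tau$ at every node. By Lemma 2.3(i), $\mu(P)\le\ell(P)+\tau$, so each large node has $\ell(P)>\tau$. By Lemma 2.2, the values $\ell(P)$ at any one depth sum to at most $2k$. Hence there are at most $2kL/\tau$ large nodes.

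*Steps 1 and 2.* At a large node these steps add at most $\nu$ edges. If $\nu\ge24\tau\ell(P)$, then Lemmas 2.5 and 2.6 apply. Since $\nu(K\cap P)\le s^2$ for every $K\in\mathcal K$, the steps then add at most
$$\nu(X)\le s^2+11\alpha\tau\ell(P)$$
edges. In both cases the number is at most $12\alpha\tau\ell(P)$. The total over all large nodes is at most $24\alpha L\tau k$.

*Step 4.* The resets of $M$ divide the small children of a node into groups. Each child adds at most $2\tau$ edges to $M$, so $|M|\le4\tau$ at all times. A group therefore accounts for at most $\binom{8\tau}2\le32\tau^2$ fill edges.

Consider a group that ends with a reset. By Lemma 2.3(i), each of the more than $2\tau$ disjoint edges of $M$ meets either the common set $W$ or $Z(P')$ for a member $P'$ of the group. Thus the values $\ell(P')$ in the group sum to more than $\tau$. The small nodes are leaves of the tree, so Lemma 2.2 bounds the number of such groups by $2k/\tau$. Each large node has at most one further group. Step 4 thus adds at most $64(L+1)\tau k$ edges altogether.

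If the root is small, then $\mu(V)\le\min\{2\tau,2k\}$, and at most $2\mu(V)^2\le8\tau k$ edges are added. In all cases the total is $O(\alpha L\tau k)=O(sk\log^5n)$. □

It remains to replace $\log n$ by $\log(k+1)$. We use a simple form of the reduction in [11,13].

**Lemma 3.2.** *Given $G$ and its optimum $k\ge1$, one can find in polynomial time a graph $G'$ with $G\subseteq G'\subseteq H$, and a set $A$ of $O(k^3)$ vertices, such that any triangulation of $G'[A]$ can be converted in polynomial time into a triangulation of $G'$ with no more fill edges. If $\mathrm{tw}(G)\le\sqrt k$, then $\mathrm{tw}(G')=\mathrm{tw}(G)$.*

**Proof.** For nonadjacent $u,v$, let $I(u,v)$ be the set of vertices $q$ such that $u,q,v$ are consecutive on a hole of the current graph. Add the edge $uv$ whenever $|I(u,v)|>2k$, and let $G'$ be the final graph.

Each added edge $uv$ is in $H$. Indeed, some $q\in I(u,v)$ meets no edge of $F$, and (C) applies to $q$ and the part of its hole outside $\{u,q,v\}$.

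Suppose that $\mathrm{tw}(G)\le\sqrt k$. Then $u$ and $v$ have more than $\mathrm{tw}(G)+1$ common neighbors. They must share a bag in any tree decomposition of width $\mathrm{tw}(G)$, since otherwise one bag would contain all their common neighbors. So the treewidth never increases.

Let $A$ be the set of vertices on holes of $G'$, and let $A_0$ be the vertex set of a maximal matching of hole edges. By (C), each hole edge has an end incident to $F$, so $|A_0|\le4k$. Every vertex of $A\setminus A_0$ belongs to $I(u,v)$ for some $u,v\in A_0$. Thus $|A|\le4k+2k\binom{4k}2$.

Apply Lemma 2.1 to $G'$ with $U=V\setminus A$. The splits add no edges, because the first added edge would reveal a hole of $G'$ through a vertex of $U$. In each final part the vertices of $U$ are universal. Use the given triangulation of $G'[A]$ on the other vertices, and glue. □

Combining Lemmas 3.1 and 3.2 gives our main result.

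**Theorem 3.3.** *There is a deterministic polynomial-time algorithm that, given any graph $G$ with minimum fill-in $k$, finds a triangulation with*
$$O\big(k\cdot\min\{\sqrt k,\ \mathrm{tw}(G)\}\cdot\log^5(k+1)\big)$$
*fill edges. The algorithm is not given $k$ or $\mathrm{tw}(G)$. Its approximation ratio is $O(n^{2/3}\log^{10/3}n)$.*

**Proof.** If $G$ is chordal, return it. Otherwise run the reduction of Lemma 3.2 for each candidate value of $k$ from 1 to $n^2$. Each time, run the algorithm on $G'[A]$ for $s=1,\dots,3|A|$ with both families $\mathcal K$, and convert the result to a triangulation of $G'$. If $A$ is empty, use $G'$ itself. Every run yields a triangulation of $G$, and we return the best one.

For the correct $k$, the graph $G'$ has at most $k$ added edges. The graph $G'[A]$ has $O(k^3)$ vertices and minimum fill-in at most $k$. If $\mathrm{tw}(G)\le\sqrt k$, its treewidth is at most $\mathrm{tw}(G)$. Both settings (A) and (B) for $G'[A]$ are among those tried, so Lemma 3.1 gives the first bound.

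No triangulation has more than $n^2$ fill edges. The ratio is therefore $O(\min\{\sqrt k\log^5n,\ n^2/k\})$, which is $O(n^{2/3}\log^{10/3}n)$. □

We do not obtain a polylogarithmic ratio for all graphs, and whether one is possible remains open. One obstacle is visible in Lemma 2.3: a vertex with a single active pair may have to be joined to all of $W$. To avoid this loss, the separators would have to protect vertices with few fill edges as well as those with none.
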